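# Symmetries of multivariate quantiles: a classification of the equivariance groups containing the translations and dilations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a group of homeomorphisms of $\mathbb R^d$ which contains the translations and dilations. No smoothness is assumed. We determine when a multivariate quantile, viewed as a Markov morphism from a spherical reference law, can be $G$-equivariant up to orthogonal maps of the reference. Such a quantile can be weakly continuous and invertible at one absolutely continuous law if and only if it can be so at all of them. This happens if and only if, in suitable linear coordinates, $G$ acts by permutations and monotone maps on some coordinates, and separately by block-triangular polynomial maps of bounded degree on the others. The same groups are the only ones which admit an almost everywhere continuous equivariant location estimator that is consistent at the standard normal law.

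The first part (sections 1 to 4) states the problem, constructs the quantiles, and reduces the classification to a rigidity theorem for groups of homeomorphisms. The second part (section 5 and the appendix) proves that theorem.

## 1 Equivariance as an axiom: a discussion of the literature

**Notation**

- A law is a Borel probability measure, and $g\#P$ is the image of $P$ under $g$. Laws converge in the weak topology. "Absolutely continuous" (a.c.) refers to Lebesgue measure.
- Random vectors are written in bold. $B(a,R)$ is an open ball, and $B_R=B(0,R)$.
- $P^{\mathbf S}$ is the spherical uniform law on $B_1$: its radius and direction are independent and uniform.
- A *homothety* is a map $z\mapsto a+\lambda z$ with $\lambda>0$. The translation by $t$ is $\tau_t$.
- For a group $G$ of homeomorphisms, $\overline G$ is its closure under pointwise convergence among all maps $\mathbb R^d\to\mathbb R^d$. Thus $h\in\overline G$ if elements of $G$ approximate $h$ on each finite set.

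### 1.1 From one to several dimensions

A univariate quantile function commutes with every increasing homeomorphism. Each multivariate proposal keeps a different part of this property.

- Geometric quantiles [5] and Monge–Kantorovich quantiles [6, 12, 14] are equivariant under similarities.
- Classical depth regions are equivariant under affine maps [23].
- The copula and mass transportation quantile of Faugeras and Rüschendorf [11] is equivariant under increasing homeomorphisms of each marginal.
- The conditional quantile transform is equivariant under increasing triangular homeomorphisms.

Faugeras and Rüschendorf propose to judge a quantile by the structures it preserves. They ask for an isomorphism (axiom [A1]), compatible with weak convergence ([T1]) and with monotone marginal transformations ([O2]), and they prefer the last axiom to affine equivariance. Their discussion leaves open whether one has to choose between the two, and whether some larger or entirely different group could be used.

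We answer these questions for all groups of homeomorphisms containing the homotheties, as the four groups above do.

### 1.2 Earlier results

Affine equivariance is usually obtained by standardizing the data [4, 19]. Dudley [9] shows that, for $d\ge2$, no affine equivariant location functional is weakly continuous at *all* laws. That obstruction comes from degenerate laws, which our continuity requirements exclude. Davies and Gather [7] bound the breakdown point for a given group. We know of no earlier classification of the nonlinear groups which can occur.

On the geometric side, Giblin and Markovic [13] classify continuously transitive closed groups on the circle. Kwakkel and Tal [15] obtain partial structure theorems for groups of $C^1$ diffeomorphisms of the sphere containing the rotations. Duan and Cai [8] prove universal approximation for flows of affine invariant families of Lipschitz vector fields. For smooth pseudogroups there is the theory of Lie and Cartan [20].

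Our groups need contain no rotation, and their elements may a priori be nowhere differentiable. The main task is therefore to obtain vector fields at all, and then to show that they control the whole group.

## 2 Quantiles and their groups: the structural view

### 2.1 Quantile rules and location estimators

**Definition 2.1.** A *quantile rule* assigns to each law $P$ on $\mathbb R^d$ a Markov kernel $\mathcal Q_P$ with $P^{\mathbf S}\mathcal Q_P=P$. Write $\pi_P=P^{\mathbf S}\otimes\mathcal Q_P$ for the joint law. The rule is

- *invertible at $P$* if, for $(\mathbf S,\mathbf Z)\sim\pi_P$, each of $\mathbf S,\mathbf Z$ is a.s. a Borel function of the other;
- *continuous at $P$* if $P_n\to P$ implies $\pi_{P_n}\to\pi_P$;
- *$G$-equivariant* if, for all $g\in G$ and all $P$, there is an orthogonal matrix $O$ with $\pi_{g\#P}=(O\times g)\#\pi_P$.

Invertibility is axiom [A1] up to null sets. Continuity is the kind of joint convergence obtained along empirical measures in [11, theorem 5.1]. The matrix $O$ is the usual re-indexing of directions [19]. It preserves the balls $B_\tau$, so it does not affect the depth regions. Strict equivariance, as in [O2], is the case $O=I$.

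**Definition 2.2.** A *$G$-estimator* of size $n$ is a map $T_n:\mathcal D_n\to\mathbb R^d$, defined on a $G$-invariant set $\mathcal D_n\subset(\mathbb R^d)^n$ of full Lebesgue measure, which is continuous at almost every point of $\mathcal D_n$ and satisfies
$$T_n(gz_1,\dots,gz_n)=g\,T_n(z_1,\dots,z_n),\qquad g\in G.$$

### 2.2 Tame and wild groups

Write $z=(x,y)\in\mathbb R^k\times\mathbb R^m$, where $k+m=d$ and either factor may be absent. Split $y$ into blocks $y_1,\dots,y_r$. Give the coordinates of $y_i$ an integer weight $\omega_i$, with $1\le\omega_1<\dots<\omega_r$. Let $\mathcal T$ be the set of maps
$$h(y)=\big(A_iy_i+p_i(y_1,\dots,y_{i-1})\big)_{1\le i\le r},\tag{1}$$
where $A_i$ is invertible and $p_i$ is a polynomial map of weighted degree at most $\omega_i$. Substituting such a map does not raise weighted degrees, and it can be inverted block by block. Hence $\mathcal T$ is a group.

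**Definition 2.3.** The *standard group* $\Gamma$ attached to these data consists of the maps
$$(x,y)\mapsto\big(f_1(x_{\sigma(1)}),\dots,f_k(x_{\sigma(k)}),h(y)\big),\tag{2}$$
where $\sigma$ is a permutation, the $f_j$ are homeomorphisms of $\mathbb R$, and $h\in\mathcal T$. A group is *tame* if, after a linear change of coordinates, it lies in a standard group.

The case $k=d$ is the group of marginal transformations and permutations. The case $k=0$, $r=1$ is the affine group. For $r\ge2$ one gets equivariance under polynomial regression of each block on the preceding ones.

**Definition 2.4.** A group $G$ is *wild* if there are nonzero $\xi,c\in\mathbb R^d$ with $\xi\cdot c=0$ such that $\overline G$ contains all the shears
$$z\mapsto z+f(\xi\cdot z)\,c,\qquad f:\mathbb R\to\mathbb R\text{ arbitrary}.\tag{3}$$

## 3 Quantiles for tame groups: a copula, polynomial and transportation approach

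We follow the scheme of [11]: standardize, transport, and undo the standardization. The additional ingredient is a standardization for $\mathcal T$ which needs no moments.

### 3.1 Polynomial standardization

Let $m\ge1$. Let $\Pi$ be the space of polynomials in $y$ of weighted degree at most $\omega_r$, let $N=\dim\Pi$, and let $\Phi(y)\in\mathbb R^N$ list its monomials. Call a law $\mu$ on $\mathbb R^m$ *regular* if
$$\mu(\Phi\in W)<\dim W/N$$
for every subspace $W$ with $0<\dim W<N$.

A nonzero polynomial vanishes only on a null set. Hence a.c. laws are regular, and so is the empirical law of almost every sample of size greater than $N$. For $h\in\mathcal T$ one has $\Phi\circ h=M_h\Phi$ with $M_h$ invertible, so regularity is $\mathcal T$-invariant.

For regular $\mu$, let $\Sigma$ be Tyler's scatter matrix of $\Phi\#\mu$ (theorem 6.1). It defines a scalar product $\langle\alpha\cdot\Phi,\beta\cdot\Phi\rangle_\mu=\alpha^\top\Sigma\beta$ on $\Pi$, which we normalize by $\langle1,1\rangle_\mu=1$. By uniqueness,
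$$\langle p,q\rangle_{h\#\mu}=\langle p\circ h,q\circ h\rangle_\mu .$$

Let $\Pi_i$ consist of the polynomials of weighted degree at most $\omega_i$, and let $\Pi_i^-\subset\Pi_i$ consist of those not involving $y_i$. Both spaces are $\mathcal T$-invariant. Subtract from the coordinates of $y_i$ their orthogonal projections on $\Pi_i^-$. Multiply the vector of residuals by the inverse square root of its Gram matrix. These vectors are the blocks of a map $s_\mu\in\mathcal T$.

The $i$-th blocks of $s_\mu$ and of $s_{h\#\mu}\circ h$ are two orthonormal bases of $\Pi_i\ominus\Pi_i^-$. Therefore
$$s_{h\#\mu}\circ h=O\,s_\mu\quad\text{for some orthogonal }O.\tag{4}$$
By theorem 6.1, the regular laws form an open set, on which the coefficients of $s_\mu$ and $s_\mu^{-1}$ are continuous. If $m=0$, this subsection is omitted and every law counts as regular.

### 3.2 The combined morphism

Let $(\mathbf X,\mathbf Y)\sim P$, and suppose that the law $\mu$ of $\mathbf Y$ is regular. Let $F_j$ be the c.d.f. of $X_j$, and let $F_j(x,v)=P(X_j<x)+vP(X_j=x)$. Take uniform randomizers $V_j$, independent of each other and of $(\mathbf X,\mathbf Y)$, and set $U_j=2F_j(X_j,V_j)-1$. Let $P^\circ$ be the law of $(\mathbf U,s_\mu(\mathbf Y))$, and put
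$$\Psi_P(u,v)=\Big(F_1^{-1}\big(\tfrac{1+u_1}2\big),\dots,F_k^{-1}\big(\tfrac{1+u_k}2\big),s_\mu^{-1}(v)\Big).$$
By the properties of the distributional transform [17], each $U_j$ is uniform on $[-1,1]$, and $\Psi_P(\mathbf U,s_\mu(\mathbf Y))=(\mathbf X,\mathbf Y)$ a.s.

Let $\nabla\psi_P$ be the gradient of a convex function which transports $P^{\mathbf S}$ to $P^\circ$ (theorem 6.2). Define $\mathcal Q_P$ as the degenerate kernel
$$P^{\mathbf S}\xrightarrow{\ \nabla\psi_P\ }P^\circ\xrightarrow{\ \Psi_P\ }P .$$
If $\mu$ is not regular, let $\mathcal Q_P$ be the constant kernel $P$.

**Proposition 3.1.** *This rule is $\Gamma$-equivariant, and it is continuous and invertible at every a.c. law. For large $n$ there are $\Gamma$-estimators $T_n$ which converge a.s. to $\Psi_P(0)$ along i.i.d. samples from any $P$ with an everywhere positive density.*

*Proof.*

- Step one: equivariance.

  The constant kernels are equivariant, so let $\mu$ be regular. An increasing homeomorphism of $X_j$ leaves $U_j$ unchanged. A decreasing one changes its sign, once $V_j$ is replaced by $1-V_j$. Together with (4), this gives for each $g\in\Gamma$ an orthogonal $O$ such that
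  $$(g\#P)^\circ=O\#P^\circ,\qquad \Psi_{g\#P}\circ O=g\circ\Psi_P\quad P^\circ\text{-a.s.}$$
  By uniqueness, $\nabla\psi_{g\#P}=O\circ\nabla\psi_P\circ O^{-1}$ a.e. Hence $\pi_{g\#P}=(O\times g)\#\pi_P$.

- Step two: invertibility.

  Let $P$ be a.c. Then $(\mathbf U,s_\mu(\mathbf Y))$ is a function of $(\mathbf X,\mathbf Y)$. The law $P$ is dominated by the product of the laws of $X_1,\dots,X_k,\mathbf Y$, and this function maps that product to an a.c. law. So $P^\circ$ is a.c., and $\nabla\psi_P$ is a.e. invertible.

- Step three: continuity.

  Let $P_n\to P$ with $P$ a.c. The marginal c.d.f. converge uniformly, and $s_{\mu_n}\to s_\mu$ locally uniformly. Thus $P_n^\circ\to P^\circ$. By theorem 6.2, $(\mathbf S,\nabla\psi_{P_n}(\mathbf S))$ converges in law to $(\mathbf S,\nabla\psi_P(\mathbf S))$.

  Moreover, $\Psi_{P_n}(u_n,v_n)\to\Psi_P(u,v)$ whenever $(u_n,v_n)\to(u,v)$ and each $(1+u_j)/2$ is a continuity point of $F_j^{-1}$ in $(0,1)$. This condition holds $P^\circ$-a.s., so $\pi_{P_n}\to\pi_P$.

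- Step four: estimators.

  Discard the last observation if $n$ is even. Let $\mu_n$ be the empirical law of the remaining $y$-components. When $\mu_n$ is regular, let $T_n$ consist of the sample medians of the $x_j$ and of $s_{\mu_n}^{-1}(0)$. For large $n$, this map is continuous on an invariant set of full measure. It is equivariant by (4). If $P$ has a positive density, its marginal medians are unique, so $T_n\to\Psi_P(0)$ a.s. □

## 4 Classification results

### 4.1 Main theorem

**Theorem 4.1.** *Let $G$ be a group of homeomorphisms of $\mathbb R^d$ containing the homotheties. The following are equivalent.*

*(a) $G$ is tame.*

*(b) $G$ is not wild.*

*(c) Some $G$-equivariant quantile rule is continuous and invertible at every a.c. law.*

*(d) Some $G$-equivariant quantile rule is continuous and invertible at one a.c. law.*

*(e) There are $G$-estimators $T_n$, for large $n$, which converge a.s. to a constant along i.i.d. samples from each law with an everywhere positive density.*

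*(f) There are $G$-estimators $T_n$, for large $n$, which converge in probability to a constant along i.i.d. standard normal samples.*

*If these conditions fail, every $G$-estimator of every size satisfies, for standard normal samples,*
$$\sup_{a\in\mathbb R^d}\Pr\big(|T_n-a|\le\rho\big)\le\Pr\big(|\mathcal N(0,1)|\le\rho\big),\qquad\rho>0.\tag{5}$$

*Proof.* Proposition 3.1 gives (a)⇒(c) and (a)⇒(e). Clearly (c)⇒(d) and (e)⇒(f). The implication (b)⇒(a) is proved in section 5. It remains to show that a wild group violates (d) and satisfies (5), which excludes (f). Take $\xi,c$ as in (3), with $|c|=1$, and let $p$ be the orthogonal projection on $c^\perp$.

- Step one: quantiles.

  Suppose that (d) holds at $P$. Let $\mathbf Z,\mathbf Z'\sim P$ satisfy $p\mathbf Z=p\mathbf Z'$ and be conditionally independent given this projection. The conditional laws are atomless, so $\mathbf Z'$ is not a function of $\mathbf Z$.

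  By sampling, choose pairs $(z_i,z_i')$ whose empirical laws converge to that of $(\mathbf Z,\mathbf Z')$, with $pz_i=pz'_i$ and with the $\xi\cdot z_i$ distinct. A shear (3) sends each $z_i$ to $z_i'$. So there is $g_n\in G$ with $|g_nz_i-z_i'|\le1/n$ for $i\le n$.

  Let $P_n$ be the empirical law of $z_1,\dots,z_n$. Both $P_n$ and $g_n\#P_n$ tend to $P$. If $(\mathbf S_n,\mathbf Z_n)\sim\pi_{P_n}$, then $(O_n\mathbf S_n,g_n\mathbf Z_n)\sim\pi_{g_n\#P_n}$ for some orthogonal $O_n$. Along a subsequence, $O_n\to O$, and $(\mathbf S_n,\mathbf Z_n,g_n\mathbf Z_n)$ converges in law to a triple $(\mathbf S,\mathbf Z,\mathbf Z')$.

  By continuity, $(\mathbf S,\mathbf Z)$ and $(O\mathbf S,\mathbf Z')$ both have law $\pi_P$. By invertibility, $\mathbf Z'$ is a function of $\mathbf S$, which is a function of $\mathbf Z$. This is a contradiction.

- Step two: estimators.

  Let $\mathcal D'$ be the set of continuity points $z=(z_1,\dots,z_n)$ of $T_n$ at which the $\xi\cdot z_i$ are distinct. It has full measure. Let $h$ be a shear (3) with $z,hz\in\mathcal D'$. Approximating $h$ by elements of $G$ at $z_1,\dots,z_n$ and $T_n(z)$ gives $T_n(hz)=h\,T_n(z)$.

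  Apply this first to the shears which fix every $z_i$. It follows that $\xi\cdot T_n(z)=\xi\cdot z_I$ for a unique index $I=I(z)$. Next, let $z,z'\in\mathcal D'$ have the same projections $(pz_i)$. They differ by a shear, so $I(z')=I(z)$ and $T_n(z')-z'_I=T_n(z)-z_I$.

  Thus $I$ and $T_n-z_I$ depend only on the projections. For a standard normal sample, the conditional law of $c\cdot T_n$ given the projections is therefore normal with variance one. This proves (5). □

### 4.2 Discussion

**Corollary 4.2.** *Let $d\ge2$, and let $G$ be a group of homeomorphisms containing the homotheties and satisfying (d) or (f).*

*(i) If $G$ contains all maps $(f_1(z_1),\dots,f_d(z_d))$ with $f_j$ increasing homeomorphisms, then each element of $G$ acts coordinatewise, up to a permutation.*

*(ii) If $G$ contains the affine group, it equals the affine group.*

*(iii) If $d=2$, then in suitable linear coordinates $G$ lies in the standard group with $k=2$, or in the affine group, or in the group of maps $(ay_1+b,\ a'y_2+p(y_1))$ with $\deg p$ at most a fixed integer.*

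*Proof.* In case (i), lemma 5.1(i) shows that the $d$ coordinate projections are axes in the sense of section 5.2. Proposition 5.7 then applies with $k=d$ in the given coordinates.

For (ii), the linear elements of a standard group permute finitely many lines if $k\ge1$, and preserve a nonzero proper subspace if $r\ge2$. So $k=0$ and $r=1$.

Part (iii) lists the standard groups of the plane. The one with $k=1$ lies in the one with $k=2$. □

Thus axiom [O2] of [11] cannot be supplemented by any homeomorphism which mixes coordinates. The triangular group of the conditional quantile transform is wild for $d\ge2$. So is the group generated by the homotheties and the maps $(f(x),y+ax)$ with $f$ an increasing homeomorphism: an ordinal variable cannot also serve as a regressor. For wild groups, (5) says that there is a direction in which no $G$-estimator is more concentrated than a single observation.

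**Remark 1.** Dilations are used throughout section 5. We do not classify the groups which contain the translations but not the dilations. We also make no claim about estimators which are merely measurable.

## 5 Rigidity of groups without shears: proof of (b)⇒(a)

### 5.1 Framework

Let $G$ contain the homotheties and not be wild. If $g\in G$ and $h\in\overline G$, then $gh\in\overline G$ by continuity of $g$. Passing to the limit in $g$ shows that $\overline G$ is stable under composition. The homeomorphisms $h$ with $h,h^{-1}\in\overline G$ therefore form a group which contains $G$ and has the same closure. *We replace $G$ by this group.*

We shall use the following fact about homeomorphisms:
$$|g-\mathrm{id}|\le\varepsilon\text{ on }B(a,R)\quad\Longrightarrow\quad|g^{-1}-\mathrm{id}|\le\varepsilon\text{ on }B(a,R-\varepsilon).\tag{6}$$
It follows from Brouwer's theorem, applied to $w\mapsto z-g(w)+w$ on the closed $\varepsilon$-ball around $z$.

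For a finitely supported vector measure $\nu=\sum\nu_i\delta_{z_i}$, where some $\nu_i$ may vanish, write $\langle\nu,X\rangle=\sum\nu_i\cdot X(z_i)$. Call $\nu$ a *constraint* if, for some $C$,
$$\langle\nu,g-\mathrm{id}\rangle\le C\max_i|g(z_i)-z_i|^2\qquad\text{for all }g\in G.$$
The inequality extends to $\overline G$. Small translations show that $\nu(\mathbb R^d)=0$. Conjugating by a homothety gives, for $u=g-\mathrm{id}$ and $g\in\overline G$,
$$\langle\nu,u(a+\lambda\,\cdot)\rangle\le\frac C\lambda\max_i|u(a+\lambda z_i)|^2.\tag{7}$$
In particular, the image of a constraint under a homothety is a constraint.

Let $K$ be the cone of all maps $X:\mathbb R^d\to\mathbb R^d$ with $\langle\nu,X\rangle\le0$ for every constraint, and let $L=K\cap(-K)$. The vector space $L$ contains the constants. It is stable under pointwise limits and under $X\mapsto X(a+\lambda\,\cdot)$. It is also stable under $X\mapsto AXA^{-1}$ for linear $A\in G$, since $\sum A^\top\nu_i\delta_{A^{-1}z_i}$ is then a constraint.

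**Lemma 5.1.** *(i) If $g_t\in\overline G$ and $(g_t-\mathrm{id})/t\to X$ pointwise as $t\downarrow0$, then $X\in K$.*

*(ii) The flow of a globally Lipschitz field $X\in L$ lies in $G$.*

*Proof.* Part (i) follows from the definition. Part (ii) is Bony's invariance argument [2]. Let $F\subset(\mathbb R^d)^n$ be the closure of the orbit of a sample, and let $\zeta(t)$ be the image of that sample under the flow. Let $z\in F$ be nearest to $\zeta(t)$, and put $\nu_i=\zeta_i(t)-z_i$. Since $gz\in F$,
$$2\sum\nu_i\cdot(gz_i-z_i)\le\sum|gz_i-z_i|^2,\qquad g\in G.$$
So $\sum\nu_i\delta_{z_i}$ is a constraint. The upper right derivative of $\operatorname{dist}(\zeta(t),F)^2$ is then at most
$$2\sum\nu_i\cdot X(\zeta_i)=2\sum\nu_i\cdot\big(X(\zeta_i)-X(z_i)\big)\le2\operatorname{Lip}(X)\operatorname{dist}(\zeta(t),F)^2 .$$
By Gronwall's lemma, $\zeta(t)\in F$ for $t\ge0$. The same holds for $-X$. □

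### 5.2 The ordinal axes

Call a pair of nonzero vectors $(\xi,c)$ *free* if $f(\xi\cdot z)c\in L$ for every function $f$. By interpolation, it suffices to check this for Lipschitz $f$.

If a free pair had $\xi\cdot c=0$, lemma 5.1 would make $G$ wild. So every free pair defines a rank-one projection $c\,\xi^\top/(\xi\cdot c)\in L$, which we call an *axis*.

For a subspace $W$ and a vector $c\neq0$,
$$c\cdot\nu(W)\le0\text{ for all constraints }\nu\quad\Longrightarrow\quad(\xi,c)\text{ is free for all nonzero }\xi\perp W.\tag{8}$$
Indeed, by translation, $c\cdot\nu$ gives nonpositive mass to every coset of $W$. These masses sum to zero, so they all vanish.

Consider an axis, and coordinates $(x,z')$ in which it is the projection on $x$. Compositions of Lipschitz flows on $\mathbb R$ carry any increasing finite sequence to any other of the same length. Hence
$$\big((x,z')\mapsto(f(x),z')\big)\in\overline G\quad\text{for every strictly increasing }f.\tag{9}$$
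This map lies in $G$ when $f$ is a homeomorphism.

**Lemma 5.2.** *Every linear field in $L$ commutes with every axis.*

*Proof.* Conjugate the field by $\operatorname{diag}(s,I)\in G$, for $s>0$. Since $L$ is a vector space, it contains both off-diagonal parts of the field. These have the form $(0,xb)$ and $(\eta\cdot z',0)$.

Suppose $b\ne0$. Then $(x,z'+xb)\in G$. Conjugating by (9) gives $(x,z'+f(x)b)\in G$ for every increasing homeomorphism $f$, and hence for differences of two such $f$. These differences interpolate any function on a finite set, so $G$ is wild.

Suppose $\eta\neq0$. Then $(x+t\eta\cdot z',z')\in G$ for all $t$. Conjugating the field $(f(x/t),0)$ by this map gives $(f(x/t+\eta\cdot z'),0)\in L$. Let $t\to\infty$, with $f$ continuous. We obtain a free pair with $\xi\cdot c=0$, which is again impossible. □

Two commuting rank-one projections are equal or have product zero. We may thus fix linear coordinates $z=(x,y)\in\mathbb R^k\times\mathbb R^m$ in which *the axes are exactly the projections on $x_1,\dots,x_k$*. Put $\mathcal Y=\{0\}\times\mathbb R^m$.

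### 5.3 An averaging lemma

The inequalities (7) are one-sided, and each involves finitely many points. The next lemma, proved in the appendix, shows that they nevertheless turn weak convergence into pointwise convergence.

**Lemma 5.3.** *Let $E,E'$ be Euclidean spaces. Let $\mathcal M$ be a set of finitely supported $E'$-valued measures on $E$, each of total mass zero. Assume:*

*(∗) for every proper subspace $W\subset E$ and every nonzero $c\in E'$, some $\mu\in\mathcal M$ has $c\cdot\mu(W)>0$.*

*Let $v_n$ be uniformly bounded Borel maps from an open ball $\Omega\subset E$ to $E'$, converging weak-star in $L^\infty$ to $v$. Let $\varepsilon_n\to0$. Suppose that for each $\mu\in\mathcal M$ there is $C_\mu$ such that*
$$\langle\mu,v_n(a+\lambda\,\cdot)\rangle\le C_\mu\varepsilon_n/\lambda\qquad\text{whenever }0<\lambda\le1,\ B(a,C_\mu\lambda)\subset\Omega.\tag{10}$$
*Then $v_n(a_n)\to v(a)$ whenever $a_n\to a$ and $a\in\Omega$ is a Lebesgue point of $v$.*

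Here $v(a)$ denotes the Lebesgue value. Also, let $\bar v$ be a mollification of $v$ by a smooth nonnegative kernel with small support. Averaging (10) and letting $n\to\infty$ gives, at each interior point $a$ of the domain of $\bar v$,
$$\langle\mu,\bar v(a+\lambda\,\cdot)\rangle\le0\qquad\text{for all small }\lambda>0.\tag{11}$$

### 5.4 The ordinal coordinates

**Proposition 5.4.** *Let $j\le k$, and let $g_n\in G$ tend to the identity locally uniformly. On any given ball, the $j$-th component $g_n^j$ depends only on $x_j$ when $n$ is large.*

*Proof.* We may take $j=1$ and $d\geq2$. Let $E=\{x_1=0\}$.

- Step one: a cone of directions.

  Let $\mathcal M$ consist of the restrictions to $E$ of the scalar measures $e_1\cdot\nu$, where $\nu$ is a constraint. They have total mass zero, because $1_Ee_1\in L$.

  Condition (∗) holds. Otherwise, by (8), $(\xi,e_1)$ would be free for all nonzero $\xi$ in a space of dimension at least two. One such $\xi$ is orthogonal to $e_1$.

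  Let $\Lambda$ be the closed convex cone of all $\eta\in E$ with $\int\eta\cdot z\,\mu(dz)\le0$ for every $\mu\in\mathcal M$. Slicing a constraint along the hyperplanes parallel to $E$ shows that $(\eta\cdot z)e_1\in K$ for $\eta\in\Lambda$. By lemma 5.2, $\Lambda\cap(-\Lambda)=\{0\}$. So the dual cone
  $$\Lambda^*=\{w\in E:\eta\cdot w\ge0\text{ for all }\eta\in\Lambda\}$$
  has nonempty interior in $E$. Fix a closed ball $\Delta$ of $E$ in this interior.

- Step two: for large $n$, $g_n^1(w)\ge g_n^1(0)$ for all $w\in\Delta$.

  Otherwise, along a subsequence, $g_n^1(w_n)<s_n<g_n^1(0)$ with $w_n\to w\in\Delta$. Choose $R$ with $\Delta\subset B_R$. Put
  $$\Omega=E\cap B_R,\qquad\delta_n=\sup_{B_R}|g_n-\mathrm{id}|,\qquad\varepsilon_n=\sqrt{\delta_n},\qquad\chi_n=1_{\{g_n^1>s_n\}}.$$
  Note that $|s_n|\le\delta_n$. By (9), the map $z\mapsto z+\varepsilon_n1_{\{x_1>s_n\}}e_1$ lies in $\overline G$. Applying it after $g_n$ gives an element of $\overline G$ whose displacement on $B_R$ is $\varepsilon_n\chi_ne_1+O(\varepsilon_n^2)$. By (7),
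  $$\sum_i(e_1\cdot\nu_i)\,\chi_n(a+\lambda z_i)\le C_\nu\varepsilon_n/\lambda$$
  for $a\in E$ and $\lambda\le1$, provided that all these points lie in $B_R$.

  If $\lambda\ge\varepsilon_n$ and $n$ is large, then $\chi_n(a+\lambda z_i)=1_{\{x_1>0\}}(z_i)$ for each $z_i\notin E$. These terms sum to zero, because $1_{\{x_1>0\}}e_1\in L$. This gives (10) for $\chi_n$ on $\Omega$. For $\lambda<\varepsilon_n$, and for the finitely many remaining $n$, (10) holds after enlarging the constant.

  Pass to a weak-star limit $\chi$. By lemma 5.3, $\chi\in\{0,1\}$ at Lebesgue points. Dividing (11) by $\lambda\to0$ shows that the gradients of the mollifications of $\chi$ lie in $\Lambda$. Hence $\chi(b')\ge\chi(b)$ for Lebesgue points with $b'-b\in\Lambda^*$.

  But $\chi_n(0)=1$, so by lemma 5.3 the function $\chi$ is not a.e. zero on any neighbourhood of $0$. Likewise $\chi_n(w_n)=0$, so $\chi$ is not a.e. one on any neighbourhood of $w$. We find Lebesgue points $b$ near $0$ and $b'$ near $w$ with $\chi(b)=1$ and $\chi(b')=0$. Since $w$ is interior to $\Lambda^*$, this is a contradiction.

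- Step three: the inverse map forces equality.

  By (6), step two applies also to $g_n^{-1}$. It applies as well to the conjugates of either sequence by bounded sequences of translations. So, for large $n$,
  $$g^1(a+w)\ge g^1(a)\qquad(g=g_n^{\pm1},\ |a|\le2,\ w\in\Delta).\tag{12}$$
  Let $\Delta'$ be concentric with $\Delta$, with half the radius. Suppose that $g_n^1(a+w)>g_n^1(a)$ for some $|a|\le1$ and $w\in\Delta'$. By the intermediate value theorem, $g_n^1(a+w-se_1)=g_n^1(a)$ for some $s>0$, which is uniformly small as $n\to\infty$.

  For large $n$, the vector $g_n(a+w-se_1)-g_n(a)$ then lies in $\Delta$. Applying (12) to $g_n^{-1}$ at $g_n(a)$ gives $-s\ge0$, which is absurd.

  Thus $g_n^1$ depends only on $x_1$ on the cylinder $[-1,1]e_1+\Delta'$. Every ball lies in a homothetic image of this cylinder, and we conclude by conjugation. □

### 5.5 Regularity of the remaining coordinates

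Let $m\ge1$. Let $G_{\mathcal Y}$ be the subgroup of $G$ which leaves $x$ unchanged, and let $L_{\mathcal Y}$ be the space of $\mathcal Y$-valued polynomial fields in $L$.

For $X\in L_{\mathcal Y}$, each linear field $DX(a)$ is a limit of difference quotients, so it lies in $L$. By lemma 5.2, $DX(a)e_j\in\mathbb Re_j\cap\mathcal Y=\{0\}$ for $j\le k$. Thus $X$ depends only on $y$.

**Lemma 5.5.** *The elements of $L_{\mathcal Y}$ have bounded degree. If $\varphi_n\in G_{\mathcal Y}$ and $|\varphi_n-\mathrm{id}|\le\varepsilon_n\to0$ on an open ball, then a subsequence of $v_n=(\varphi_n-\mathrm{id})/\varepsilon_n$ converges locally uniformly on that ball to an element of $L_{\mathcal Y}$.*

*Proof.* Let $\mathcal M$ consist of the $\mathcal Y$-components of the constraints. No free pair has $c\in\mathcal Y$. So (8) gives (∗), with $E=\mathbb R^d$ and $E'=\mathcal Y$.

- Step one: smooth solutions are polynomials.

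  We use the classical Nullstellensatz argument for systems of finite type, as in [21]. For $\mu=\sum\mu_i\delta_{z_i}\in\mathcal M$ and $l\ge0$, put
  $$q_{\mu,l}(\zeta)=\sum_i(\zeta\cdot z_i)^l\mu_i,\qquad\zeta\in\mathbb C^d .$$
  For $\zeta\ne0$ these vectors span $\mathbb C^m$. Otherwise, some complex $c\neq0$ annihilates them all. Polynomial interpolation then gives $c\cdot\mu(W)=0$ for all $\mu$, where $W=\{z\in\mathbb R^d:\zeta\cdot z=0\}$. The real or the imaginary part of $c$ contradicts (∗).

  So the $m\times m$ determinants formed from the $q_{\mu,l}$ have no common zero other than the origin. The ideal they generate contains all monomials $\zeta^\alpha$ of some degree $q$. By Cramer's rule, each $\zeta^\alpha e$ with $|\alpha|=q$ and $e\in\mathcal Y$ is a combination of the $q_{\mu,l}$ with polynomial coefficients.

  Let $v$ be smooth on a ball, with $\langle\mu,v(a+\lambda\,\cdot)\rangle=0$ for all $\mu$, all $a$ and all small $\lambda$. Differentiating in $\lambda$ gives $q_{\mu,l}(\partial)\cdot v=0$. Hence $\partial^\alpha v=0$ for $|\alpha|=q$, and $v$ is a polynomial of degree less than $q$. The identity, being polynomial in $(a,\lambda)$, then holds everywhere. So $v\in L_{\mathcal Y}$. This also proves the bound on degrees.

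- Step two: compactness.

  Pass to a weak-star limit $v$ of $v_n$. On any smaller concentric ball, $\tilde v_n=(\varphi_n^{-1}-\mathrm{id})/\varepsilon_n$ is eventually bounded by (6). Let $\tilde v$ be a weak-star limit along a further subsequence. Both sequences satisfy (10), by (7).

  Since $\tilde v_n(\varphi_n(a))=-v_n(a)$, lemma 5.3 gives $\tilde v=-v$ at common Lebesgue points. So (11) holds for $v$ and for $-v$, hence with equality. By step one, the mollifications of $v$ belong to the finite-dimensional space $L_{\mathcal Y}$, and therefore so does $v$.

  Now every point is a Lebesgue point of $v$. Lemma 5.3 gives $v_n(a_n)\to v(a)$ whenever $a_n\to a$, which is locally uniform convergence. □

The next proof is an improvement of flatness by compactness, in the manner of [18].

**Proposition 5.6.** *There is $\varepsilon_1>0$ with the following property. If $\varphi\in G_{\mathcal Y}$ and $|\varphi-\mathrm{id}|\le\varepsilon_1$ on $B(a,1)$, then $\varphi$ is differentiable at $a$, and $D\varphi(a)=I_k\oplus M$ with $\|M-I_m\|\le1/2$.*

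*Proof.* Take $a=0$. For $X\in L_{\mathcal Y}$, let $X_1\in L_{\mathcal Y}$ be its Taylor polynomial of order one at $0$. By finite dimensionality, there is $C_0\ge1$ such that $|X|\le1$ on $B_1$ implies $\|DX(0)\|\le C_0$ and $|X-X_1|\le C_0|z|^2$ on $B_1$. Put $\theta=1/(4C_0)$.

We claim the following for all small $\varepsilon$. If $\varphi\in G_{\mathcal Y}$ and $|\varphi-\mathrm{id}|\le\varepsilon$ on $B_1$, there is an affine $A\in G_{\mathcal Y}$, acting on $y$ alone, with
$$\|DA-I\|\le2C_0\varepsilon,\qquad|A\varphi-\mathrm{id}|\le\theta\varepsilon/2\ \text{ on }B_\theta .$$

Otherwise, take counterexamples $\varphi_n$ with $\varepsilon_n\to0$, and a limit $X$ given by lemma 5.5. Let $A_n$ be the flow of $-X_1$ at time $\varepsilon_n$. It lies in $G_{\mathcal Y}$ by lemma 5.1. Uniformly on $B_\theta$,
$$|A_n\varphi_n-\mathrm{id}|=\varepsilon_n|X-X_1+o(1)|\le\varepsilon_n(\theta/4+o(1)).$$
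So $A_n$ has the required properties for large $n$, which proves the claim.

The map $\theta^{-1}A\varphi(\theta\,\cdot)$ lies in $G_{\mathcal Y}$ and satisfies the hypothesis with $\varepsilon/2$. Iterating, we obtain affine maps $A^{(n)}$ with
$$|A^{(n)}\varphi-\mathrm{id}|\le2^{-n}\theta^n\varepsilon\quad\text{on }B_{\theta^n}.$$
Their linear parts $M_n$ are products of factors within $2^{1-i}C_0\varepsilon$ of $I$, for $0\le i<n$. So they converge to a matrix $M_\infty$ which acts on $y$ alone and satisfies $\|M_\infty-I\|\le e^{4C_0\varepsilon}-1$. For $\theta^{n+1}\le|z|<\theta^n$,
$$|M_n(\varphi(z)-\varphi(0))-z|\le2^{1-n}\varepsilon|z|/\theta .$$
For small $\varepsilon$, it follows that $D\varphi(0)=M_\infty^{-1}$, and this matrix has the stated form. □

### 5.6 From small elements to the whole group

**Proposition 5.7.** *Every $g\in G$ has the form (2), with $h$ a smooth diffeomorphism of $\mathbb R^m$. If $X$ is a constant field on $\mathbb R^m$, or the Euler field $\mathcal E(y)=y$, then the push-forward $h_*X$ belongs to $L_{\mathcal Y}$.*

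*Proof.* If $m=0$, the assertions about $y$ are omitted.

- Step one: conjugates of translations are product maps.

  The maps $g_t=g\tau_tg^{-1}$ form a continuous action of $\mathbb R^d$. Fix $t$ and a ball $B$. The sets $g_{st}(B)$, for $0\le s\le1$, lie in one larger ball. Apply proposition 5.4 to $g_{t/n}$ on that ball, and write $g_t=(g_{t/n})^n$. We find that $g_t^j$ depends only on $x_j$ on $B$, and hence everywhere.

  These components are continuous actions of $\mathbb R^d$ on $\mathbb R$, so they consist of increasing homeomorphisms. By (9) we can undo them. Thus $(x,g_t^{\mathcal Y}(x,y))$ defines an element of $G_{\mathcal Y}$.

  By proposition 5.6, on any ball and for small $t$, the component $g_t^{\mathcal Y}$ is differentiable and independent of $x$. The same subdivision shows that $g_t^{\mathcal Y}$ is a differentiable function of $y$ alone for every $t$. Moreover, on any ball, $y\mapsto g^{\mathcal Y}_t(y)-y$ is $\tfrac12$-Lipschitz for small $t$.

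- Step two: $g$ is a product map after a linear map.

  Let $\gamma$ be one of $g^1,\dots,g^k,g^{\mathcal Y}$. By step one, $\gamma(z+t)$ is determined by $t$ and $\gamma(z)$. So the level sets of $\gamma$ are the cosets of a closed subgroup $W_\gamma$ of $\mathbb R^d$. This subgroup is connected, being the preimage under $g$ of an affine subspace. It is therefore a linear subspace.

  Each $\gamma$ is open, so it induces a homeomorphism from $\mathbb R^d/W_\gamma$ onto its range. Since $g$ is bijective, the linear map $\mathbb R^d\to\prod_\gamma\mathbb R^d/W_\gamma$ is bijective. Hence
  $$g=(f_1\times\dots\times f_k\times h)\circ A,$$
  where $A$ is linear and $f_j,h$ are homeomorphisms. We may take the $f_j$ increasing. The $y$-components of the $g_t$ are the maps $h_s=h\tau_sh^{-1}$, for $s\in\mathbb R^m$.

- Step three: $h$ is smooth.

  We use a telescoping argument of the Bochner–Montgomery type [1]. Let $y$ range over a bounded set. Choose $s_0\le1$ such that, for $|s|\le s_0$, the map $h_s-\mathrm{id}$ is $\frac12$-Lipschitz on a ball containing all points $h(y+s')$ with $|s'|\le1$. For $0<|s|\le s_0$ and $n=\lfloor s_0/|s|\rfloor$,
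  $$h(y+ns)-h(y)=\sum_{i=0}^{n-1}\big[h_{is}(h(y+s))-h_{is}(h(y))\big].$$
  The right side has norm at least $\frac n2|h(y+s)-h(y)|$, and the left side is bounded. So $h$ is locally Lipschitz. By Rademacher's theorem it is differentiable at some point. Since $h(\cdot+s)=h_s\circ h$, it is differentiable everywhere.

  For $e\in\mathbb R^m$, the quotients $(h_{te}-\mathrm{id})/t$ are locally bounded and converge pointwise as $t\downarrow0$. By lemma 5.5, their limit $X_e$ lies in $L_{\mathcal Y}$. The identity
  $$Dh(y)e=X_e(h(y))$$
  shows that $h$ is smooth. If $e\neq0$, the field $X_e$ has no zero, because its integral curves $t\mapsto h(y+te)$ are not constant. So $h$ is a diffeomorphism.

- Step four: $A$ respects the coordinates.

  By (9), the diffeomorphism $g'=(\mathrm{id}\times h)A$ lies in $G$. The maps $\lambda^{-1}(g'(\lambda\,\cdot)-g'(0))$ and their inverses converge as $\lambda\downarrow0$. Hence $Dg'(0)=(I_k\oplus Dh(0))A$ lies in $G$.

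  Conjugation by this matrix preserves $L$, so it permutes the axes. Therefore $A$ permutes the lines $\mathbb Re_j$, $j\le k$, and preserves $\mathcal Y$. Absorbing its blocks into the $f_j$ and $h$ gives (2).

  Finally, let $X$ be constant or equal to $\mathcal E$. Its flow, acting on $y$ alone, lies in $G_{\mathcal Y}$; for $\mathcal E$ this uses (9). The conjugate of this flow by $g$ is a smooth flow in $G_{\mathcal Y}$, generated by $h_*X$. By lemma 5.5, $h_*X\in L_{\mathcal Y}$. □

### 5.7 The triangular form

The maps $h$ of proposition 5.7 form a group to which the following statement applies.

**Proposition 5.8.** *Let $H$ be a group of smooth diffeomorphisms of $\mathbb R^m$ containing the homotheties. Suppose that the fields $h_*X$, for $h\in H$ and $X$ constant or equal to $\mathcal E$, are polynomials of bounded degree. Then, in suitable linear coordinates, $H$ lies in a group $\mathcal T$.*

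*Proof.* Let $m\ge1$, and let $\mathfrak g$ be the span of these fields. It is finite-dimensional and $H$-invariant, and it is spanned by fields whose flows lie in $H$. Differentiating along these flows shows that $\mathfrak g$ is a Lie algebra. The same flows generate its inner automorphisms, which therefore all have the form $h_*$ with $h\in H$.

The eigenspaces of $\operatorname{ad}\mathcal E$ give a grading $\mathfrak g=\bigoplus_{l\ge-1}\mathfrak g_l$, where $\mathfrak g_l$ consists of the homogeneous fields of degree $l+1$. The fields vanishing at $0$ form the subalgebra $\mathfrak p=\bigoplus_{l\ge0}\mathfrak g_l$.

- Step one: the constant fields lie in the solvable radical $\mathfrak r$.

  The semisimple algebra $\mathfrak s=\mathfrak g/\mathfrak r$ inherits the grading. Let $\bar{\mathfrak p}$ be the image of $\mathfrak p$, and suppose that $0\neq u\in\mathfrak s_{-1}$. By theorem 6.3, $u$ belongs to an $\mathfrak{sl}_2$-triple $(u',[u',u],u)$ with $u'\in\mathfrak s_1\subset\bar{\mathfrak p}$.

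  The inner automorphism $e^{\operatorname{ad}u'}e^{-\operatorname{ad}u}e^{\operatorname{ad}u'}$ sends $u'$ to $-u$. It is induced by some $h_*$, so $u\in h_*\bar{\mathfrak p}$.

  Let $\tau$ be the translation by $h(0)$. Then $h_*\mathfrak p=\tau_*\mathfrak p$, since both consist of the fields of $\mathfrak g$ vanishing at $h(0)$. But $\tau_*$ fixes the constant fields, and so it fixes $u$. Thus $u\in\bar{\mathfrak p}\cap\mathfrak s_{-1}=\{0\}$, a contradiction.

- Step two: an invariant subspace.

  By step one, $\mathfrak g_{-1}=[\mathcal E,\mathfrak g_{-1}]$ lies in the nilpotent ideal $[\mathfrak g,\mathfrak r]$. The centre $\mathfrak z$ of this ideal is nonzero, and it is invariant under all automorphisms of $\mathfrak g$. Its elements commute with every constant field, so they are constant.

  Choose coordinates $(y',y'')$ with $y''\in\mathfrak z$. Since $h_*\mathfrak z=\mathfrak z$, every $h\in H$ has the form
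  $$h(y',y'')=\big(h'(y'),\,A_hy''+p_h(y')\big),\qquad A_h\text{ invertible}.$$

- Step three: induction on $m$.

  The maps $h'$ satisfy the hypotheses in a lower dimension, since their fields are projections of those of $H$. By induction, they are block-triangular polynomial maps of bounded degree.

  For constant $e$, the field $h_*e$ commutes with $\mathfrak z$, so it depends only on $y'$. For $e$ in the $y'$-space, this gives
  $$Dp_h(y')e=(h_*e)''(h'(y')).$$
  Hence the $p_h$ are also polynomials of bounded degree.

  So all $h\in H$ have the triangular form (1), with ordinary degrees bounded by some integer $D\ge2$. The weights $\omega_i=D^{i-1}$ then give $H\subset\mathcal T$. □

By propositions 5.7 and 5.8, $G$ is tame. This completes the proof of theorem 4.1.

## 6 Appendix

### 6.1 Proof of lemma 5.3

The measures have total mass zero, so we may assume $v(a)=0$. Extend all functions by zero outside $\Omega$.

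For fixed $\rho>0$, the functions $v_n(a_n+\rho\,\cdot)$ converge weak-star to $v(a+\rho\,\cdot)$. The latter tends weak-star to zero as $\rho\to0$, because $a$ is a Lebesgue point. A diagonal argument gives $\rho_n\to0$ such that $\varepsilon_n/\rho_n\to0$ and
$$w_n=v_n(a_n+\rho_n\,\cdot)\to0\quad\text{weak-star}.$$
By (10), for each $\mu\in\mathcal M$,
$$\langle\mu,w_n(b+\lambda\,\cdot)\rangle\le o(1),\tag{13}$$
uniformly for $(b,\lambda)$ in compact subsets of $E\times(0,\infty)$.

Let $W\subset E$ be a subspace and $(b_n)$ a bounded sequence in $E$. Let $\kappa$ be a compactly supported law on $W$ with a density with respect to Lebesgue measure on $W$. We prove, by downward induction on $\dim W$, that
$$\int w_n(b_n+z)\,\kappa(dz)\to0.\tag{14}$$

For $W=E$, this follows from weak-star convergence, because bounded translates of a density form a relatively compact set in $L^1$.

Let $W$ be proper, and suppose that the integrals tend to some $c\ne0$ along a subsequence. By (∗), choose $\mu=\sum\mu_i\delta_{z_i}$ with $c\cdot\mu(W)>0$. Integrate (13) at $b=b_n+z$, where $z\sim\kappa$ and $\lambda$ is independent and uniform on $[\delta,2\delta]$.

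- If $z_i\notin W$, then $z+\lambda z_i$ has a density on $W+\mathbb Rz_i$. The corresponding term tends to zero by the induction hypothesis.
- If $z_i\in W$, the law of $z+\lambda z_i$ tends to $\kappa$ in total variation as $\delta\to0$. The limit points of the corresponding term therefore approach $\mu_i\cdot c$ as $\delta\to0$.

Letting $n\to\infty$ and then $\delta\to0$ gives $c\cdot\mu(W)\le0$, a contradiction. This proves (14). The case $W=\{0\}$, $\kappa=\delta_0$, $b_n=0$ is the lemma. □

### 6.2 A reminder on scatter, transport and Lie algebras

**Theorem 6.1** (Tyler [22]; Dümbgen, Pauly and Schweizer [10]). *Let $Q$ be a law on $\mathbb R^N\setminus\{0\}$ with $Q(W)<\dim W/N$ for every subspace $W$ with $0<\dim W<N$. Then*
$$\Sigma=N\int\frac{zz^\top}{z^\top\Sigma^{-1}z}\,Q(dz)$$
*has a positive definite solution, unique up to a scalar. These laws form a weakly open set, on which the solution with determinant one is weakly continuous.*

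**Theorem 6.2** (McCann [16]). *Let $P_0,P_1$ be laws on $\mathbb R^d$, with $P_0$ a.c. They have exactly one coupling with cyclically monotone support. It is induced by the $P_0$-a.e. unique gradient of a convex function transporting $P_0$ to $P_1$. This map is a.e. invertible if $P_1$ is a.c. Weak limits of couplings with cyclically monotone support again have this property, so the coupling depends continuously on $P_1$.*

**Theorem 6.3** ([3], chapter I, §5, and chapter VIII, §11). *If $\mathfrak r$ is the solvable radical of a finite-dimensional real Lie algebra $\mathfrak g$, then $[\mathfrak g,\mathfrak r]$ is nilpotent. If $\mathfrak s$ is a $\mathbb Z$-graded real semisimple Lie algebra, every nonzero $u\in\mathfrak s_{-1}$ belongs to an $\mathfrak{sl}_2$-triple $(u',[u',u],u)$ with $u'\in\mathfrak s_1$.*

The last statement is the graded form of the Jacobson–Morozov theorem. To obtain it, take any triple through the nilpotent element $u$ and keep the degree zero part of its middle element. Complete this pair to a triple by Morozov's lemma, and keep the degree one part of the new element.
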